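# Global Convergence of Distribution Regularization on Non-IID Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution regularization trains a federated model while penalizing the maximum mean discrepancy (MMD) between the clients' feature distributions. The penalty is non-convex, so it is unclear whether gradient descent aligns the clients and whether the features survive. We answer both questions for freely trainable features on the unit sphere. First, from any initialization perturbed once at random, local gradient steps toward a delayed mean reduce the squared MMD to $\tilde O(1/T)+O(N/n)$ in $T$ rounds, for $N$ clients with $n$ samples in total. The constants do not depend on the dimension. Second, for the Gaussian kernel and any client distributions of finite entropy, the gradient flow carries all clients to exactly the same distribution, which has a density. Its worst-case rate is of order $(\log\log t)^2/(t\log^2t)$. If the pooled density is smooth and positive, the mean squared length of the feature trajectories is at most a constant times the mutual information between client and feature. We also give a guarantee for a shared network layer. The proofs rest on one fact: when every client moves, reducing the MMD expands volume.**

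## I. Introduction

Federated learning (FL) trains one model on data that stay with many clients. When the clients' distributions differ, so do their learned features, and averaging their models loses accuracy.

Wang et al. [1] address this by penalizing the MMD between the feature distributions of every pair of clients. Their algorithm rFedAvg+ evaluates the penalty from delayed feature means. Their analysis assumes strongly convex objectives and a convex feature map, so it leaves the premise of the method unproved. *Does gradient descent align the clients? If so, does it keep the features close to those that were learned?* The second question matters because mapping all inputs to one point also makes the penalty zero.

The theory of MMD gradient flows does not answer these questions. It treats one distribution moving toward a fixed target. For smooth kernels, its convergence results are local, assume conditions along the trajectory, or change the dynamics (Sec. II).

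In [1], however, every client is both a source and a target. We show that this changes the problem. The entropy of one client can rise or fall, but the weighted sum of the entropies rises at a rate that dominates the regularizer. Entropy on a sphere is bounded above, so the regularizer must vanish. Our contributions are as follows.

- We prove global convergence with finite samples, discrete steps and delayed means, at a rate independent of the dimension and the number of clients. Every local minimum of the regularizer is within sampling error of zero (Theorem 1).
- For the Gaussian kernel, we prove that the features themselves converge, that the limit is exactly aligned, and that it does not collapse (Theorem 2). Under label skew, the total movement is within a constant factor of optimal transport (Corollary 1). The convergence rate is sharp (Proposition 1).
- We extend the landscape and convergence guarantees to a shared linear layer whose width need not grow with the sample size (Theorem 3).

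To our knowledge, these are the first global guarantees for alignment by a fixed smooth kernel with general client distributions.

## II. Related Work

**Distribution Alignment.** MMD penalties are standard in deep domain adaptation [2]. Zhao et al. [3] show that alignment forces classification error when label proportions differ. Chen et al. [4] bound the number of domains that feature matching needs in a Gaussian model, assuming that the matching constraints are solved exactly. We study whether training achieves the matching, and how far it moves the features.

**MMD Gradient Flows.** Arbel et al. [5] prove convergence to a fixed target under conditions along the trajectory. On the torus, Chizat et al. [6] obtain global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. Energy kernels are studied in [7], [8]. Other guarantees shrink the bandwidth [9] or add jumps [10]. We keep the kernel fixed and allow the clients to start far apart, even with disjoint supports. We do not solve the fixed-target problem.

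**Entropy Methods.** Our proofs use several existing ideas. Entropy dissipation by positive definite interactions underlies particle approximations of porous medium and cross-diffusion equations [11], [12]. Kernels built from the eigenfunctions of a diffusion operator appear in [13]. The joint entropy of all particles gives finite-sample rates for Stein variational gradient descent in [14]. Excluding local minima through the Laplacian is Earnshaw's argument, applied to learning in [15]. Our frequency splitting is in the style of Lebeau and Robbiano [16]. The new steps are the cancellation among clients, its persistence under discrete delayed updates, and its combination with a Remez inequality to bound trajectory length.

## III. Federated Learning with Distribution Regularization

### A. Distribution Regularization

Client $k$ holds a set $\mathcal I_k$ of $n_k$ samples. Let $n=\sum_kn_k$ and $p_k=n_k/n$. Sample $i$ has a normalized feature $z_i$ on the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge2$.

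Let $\Phi$ be a feature map of a kernel $K$, so that $\langle\Phi(x),\Phi(y)\rangle$ equals $K(x,y)$ up to an additive constant. Define

$$\delta_k=\frac1{n_k}\sum_{i\in\mathcal I_k}\Phi(z_i),\qquad \bar\delta=\sum_kp_k\delta_k,$$

$$R=\sum_kp_k\|\delta_k-\bar\delta\|^2=\frac12\sum_{j,k}p_jp_k\|\delta_j-\delta_k\|^2 .$$

Here $\|\delta_j-\delta_k\|$ is the MMD between clients $j$ and $k$. For equal weights, $R$ is the regularizer of [1] up to normalization. With supervised losses $\ell_i$ for a fixed classifier, the objective is

$$F=\frac12R+\frac\gamma n\sum_i\ell_i(z_i).$$

Thus $1/\gamma$ is the regularization weight, and $\gamma=0$ is pure alignment.

### B. Feature Model

Except in Sec. V-D, the trainable variables are the features $Z=(z_1,\dots,z_n)$. This is the unconstrained features model [17], a standard idealization of a highly expressive encoder. It lets samples from different clients move differently even when their current features coincide. The objective remains non-convex.

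## IV. Learning Algorithms

### A. Local Steps with a Delayed Mean

**Basic Idea.** As in rFedAvg+, each client trains against a mean $b$ computed at the last synchronization. We use the mean of all clients, whereas [1] leaves out the receiving client. Put

$$J_b=\sum_kp_k\|\delta_k-b\|^2=R+\|\bar\delta-b\|^2,\qquad F_b=\frac12J_b+\frac\gamma n\sum_i\ell_i(z_i).$$

For $i\in\mathcal I_k$, the descent direction is

$$v_i=-n\nabla_iF_b=-\nabla\langle\Phi(\cdot),\delta_k-b\rangle(z_i)-\gamma\nabla\ell_i(z_i).$$

All derivatives are taken on the sphere. Client $k$ can compute $v_i$ from $b$ and its own data.

**Algorithm 1** (step size $\eta$, $E$ local steps, $T$ rounds, perturbation radius $\varepsilon\in(0,1]$).

1. Independently replace each initial feature by a uniform point of $\mathbb S$ within Euclidean distance $\varepsilon$ of it.
2. Repeat for $T$ rounds:
   - The server collects the $\delta_k$ and broadcasts $b=\bar\delta$.
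   - Each client takes $E$ steps $z_i\leftarrow(z_i+\eta v_i)/|z_i+\eta v_i|$, simultaneously for all its samples, with $b$ fixed.

**Remarks.** No noise is added after step 1. The iterates depend only on $K$, not on the choice of $\Phi$. Messages have finite dimension for polynomial kernels, including Taylor truncations of the Gaussian kernel.

### B. Population Flow

To study exact alignment, we take $\gamma=0$, infinitely many samples and continuous synchronization. The positive weights $p_k$ still sum to one. Client $k$ has a random feature $Z_k(t)$ with law $\mu_k(t)$, and

$$\dot Z_k=-\nabla u_k(Z_k),\qquad u_k=\langle\Phi(\cdot),\delta_k-\bar\delta\rangle,\qquad \delta_k=\mathbb E\,\Phi(Z_k).\tag{1}$$

The velocity is smooth in position and Lipschitz in the laws. Picard iteration therefore gives a unique global solution, and $\mu_k(t)$ is the image of $\mu_k(0)$ under a diffeomorphism.

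## V. Theoretical Analysis

### A. Notations and Assumptions

**A1.** $K(x,y)=f(x\cdot y)$, where $f(1)=1$ and $f$ is a power series with nonnegative coefficients and radius of convergence greater than one.

**A2.** $0\le\gamma\le1$. Each $\ell_i$ is $C^2$, takes values in $[0,1]$, and has gradient and Hessian of norm at most one.

A1 includes the linear kernel, which compares feature means as in [1]. It also includes the Gaussian kernel $e^{-\beta|x-y|^2/2}$, for which $f(s)=e^{\beta(s-1)}$.

Let $\nu$ be the uniform probability measure on $\mathbb S$. We identify measures with their densities relative to $\nu$. Let $Y_{lm}$, $1\le m\le N_l$, be orthonormal spherical harmonics of degree $l$. They satisfy $-\Delta Y_{lm}=\lambda_lY_{lm}$ with $\lambda_l=l(l+d-2)$.

Under A1, $K(x,y)=\sum_{l,m}a_lY_{lm}(x)Y_{lm}(y)$ with $a_l\ge0$. We take $\Phi=(\sqrt{a_l}\,Y_{lm})_{l\ge1,m}$, a smooth map into $\ell^2$. Then

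$$\Delta\Phi=-\Lambda\Phi,\qquad \Lambda=\operatorname{diag}(\lambda_l)\succeq(d-1)\,\mathrm{Id}.\tag{2}$$

Along a unit-speed great circle the kernel is $f(\cos(s-t))$. Hence $\|\Phi'\|^2=f'(1)$ and $\|\Phi''\|^2=f'(1)+3f''(1)$. With $\kappa^2=\max\{1,f'(1)+3f''(1)\}$, it follows for every $h\in\ell^2$ that

$$\|\Phi\|\le1,\quad \|\mathrm d\Phi\|\le\kappa,\quad \|\nabla^2\langle\Phi,h\rangle\|\le\kappa\|h\|,\quad \|\Lambda\Phi\|\le(d-1)\kappa.\tag{3}$$

Unmarked norms of linear maps are operator norms. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms.

### B. Convergence with Finite Samples

In this subsection we assume A1 and A2, and $c,C>0$ depend only on $\kappa$. The vector $b$ lies in the convex hull of $\Phi(\mathbb S)$. Put

$$\zeta=\kappa^2N/n+\gamma,\qquad D=\frac1n\sum_i|v_i|^2 .$$

We first show that misalignment forces negative curvature on average over all directions.

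**Lemma 1.** *The matrix $X=n\nabla^2F_b$ satisfies $\|X\|\le4\kappa^2$, $\|X\|_F^2\le Cn(d-1)(J_b+\zeta)$, and*

$$-\frac{\operatorname{tr}X}{n(d-1)}\ge J_b-\kappa\|\bar\delta-b\|-\zeta .$$

*Proof.* Write $X=X_1+X_2$. The matrix $X_1$ is block diagonal, with blocks $\nabla^2\langle\Phi,\delta_k-b\rangle(z_i)+\gamma\nabla^2\ell_i(z_i)$. The matrix $X_2$ has quadratic form

$$\xi\mapsto\sum_k\frac1{n_k}\Big\|\sum_{i\in\mathcal I_k}\mathrm d\Phi(z_i)\xi_i\Big\|^2 .$$

By (3), each block of $X_1$ has norm at most $\kappa\|\delta_k-b\|+\gamma$. Also $0\preceq X_2\preceq\kappa^2\mathrm{Id}$ and $\operatorname{tr}X_2\le N(d-1)\kappa^2$. These facts give both norm bounds.

By (2),

$$\operatorname{tr}X_1\le-n\sum_kp_k\langle\Lambda\delta_k,\delta_k-b\rangle+n(d-1)\gamma .$$

The sum over clients equals

$$\sum_kp_k\langle\Lambda(\delta_k-b),\delta_k-b\rangle+\langle\Lambda b,\bar\delta-b\rangle\ge(d-1)\big(J_b-\kappa\|\bar\delta-b\|\big).$$

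Adding the two traces finishes the proof. □

Let $G_b:\mathbb S^n\to\mathbb S^n$ be one local step of all clients.

**Lemma 2.** *If $\eta\le c$, then $F_b(G_bZ)\le F_b(Z)-\eta D/2$, $\|(\mathrm dG_b)^{-1}\|\le e^{C\eta}$, and*

$$\frac{\log|\det\mathrm dG_b|}{n(d-1)}\ge\eta\big(F_b-\kappa\|\bar\delta-b\|-C\zeta\big).$$

*Proof.* We have $|v_i|\le3\kappa$. The point $z_i$ moves along a geodesic in direction $v_i$ by the angle $\arctan(\eta|v_i|)$, which lies between $\frac34\eta|v_i|$ and $\eta|v_i|$. By Taylor's theorem and Lemma 1, $F_b$ decreases by at least $\frac34\eta D-2\kappa^2\eta^2D\ge\eta D/2$.

Since $v_i\cdot z_i=0$, the derivative of $z_i+\eta v_i$ in a tangent direction $\xi$ is

$$\xi_i-\eta(X\xi)_i-\eta(v_i\cdot\xi_i)z_i .$$

Let $r_i=(1+\eta^2|v_i|^2)^{1/2}$. The derivative of normalization is $r_i^{-1}$ times the orthogonal projection that annihilates $z_i+\eta v_i$. Under this projection we may replace $z_i$ by $-\eta v_i$. Therefore

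$$\mathrm dG_b=\Pi\big(\mathrm{Id}-\eta X+\eta^2\operatorname{diag}(v_iv_i^\top)\big),$$

where block $i$ of $\Pi$ is the scaled projection from the old tangent space to the new one. That block has singular values $r_i^{-1}$, repeated $d-2$ times, and $r_i^{-2}$. The bound on the inverse follows.

Dropping the positive semidefinite term can only reduce the determinant. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$\log|\det\mathrm dG_b|\ge-\eta\operatorname{tr}X-\eta^2\|X\|_F^2-\tfrac12d\,n\eta^2D .$$

Apply Lemma 1 and $D\le2\kappa^2J_b+2\gamma^2$. For small $c$, the terms of order $\eta^2$ use at most half of the gain $\eta n(d-1)J_b$, plus $C\eta n(d-1)\zeta$. Finally, $J_b/2\ge F_b-\gamma$. □

The broadcast mean itself depends on the features. We next show that this dependence costs little volume.

**Lemma 3.** *If $\eta E\le c$, the round map $\mathcal T(Z)=G_{\bar\delta(Z)}^E(Z)$ is a diffeomorphism of $\mathbb S^n$. With $b=\bar\delta(Z)$ and $Z_s=G_b^s(Z)$,*

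$$\frac{\log|\det\mathrm d\mathcal T|}{n(d-1)}\ge\eta\sum_{s=0}^{E-1}\big(F_b(Z_s)-\kappa\|\bar\delta(Z_s)-b\|-C\zeta\big).$$

*Proof.* Let $U_s$ be the derivative of $G_b^s$ with $b$ held fixed. Define $A_s\xi=\sum_i\mathrm d\Phi((Z_s)_i)\xi_i$. By (3), $\|A_s\|\le\kappa\sqrt n$ and $\|A_s\|_F\le\kappa\sqrt{n(d-1)}$.

The derivative of $G_b(Z_s)$ in $b$, at fixed $Z_s$, is $\eta\Pi_sA_s^*$. The derivative of $\bar\delta$ at $Z$ is $A_0/n$. The chain rule gives

$$\mathrm d\mathcal T=U_E(\mathrm{Id}+Y),\qquad Y=\frac\eta n\sum_{s=0}^{E-1}U_{s+1}^{-1}\Pi_sA_s^*A_0 .$$

By Lemma 2, $\|Y\|\le C\eta E\le1/2$ and $\|Y\|_1\le C\eta E(d-1)$. The series for the logarithm gives $\log\det(\mathrm{Id}+Y)\ge-2\|Y\|_1$. Since $1/n\le\zeta$, the claimed inequality follows from Lemma 2.

Thus $\mathcal T$ is a local diffeomorphism of a compact connected oriented manifold, hence a covering map. Decreasing $\eta$ to zero is a homotopy to the identity. So $\mathcal T$ has degree one and is a diffeomorphism. □

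**Theorem 1.** *Assume A1 and A2.*

*(i) At every point where $\nabla^2F\succeq0$, and so at every local minimum, $R\le\kappa^2N/n+\gamma$.*

*(ii) Let $\eta E\le c$ and $\tau=\eta ET$. For all initial features, the output of Algorithm 1 satisfies*

$$\mathbb E R\le\frac{3+4\log(3/\varepsilon)+\log(1+\tau)}{1+\tau}+C\Big(\frac Nn+\gamma\Big).$$

*The constants $c,C$ depend only on $\kappa$.*

*Proof.* (i) Fix $Z$ and take $b=\bar\delta(Z)$. Then $F_b\ge F$, with equality at $Z$. Hence $\nabla^2F_b\succeq\nabla^2F\succeq0$ there, and Lemma 1 applies.

(ii) Number the local steps $t=0,\dots,TE-1$. Let $b_t,\bar\delta_t,D_t$ and $F_t=F_{b_t}$ be the values before step $t$, and let $F_{TE}$ be the final value of $F$. Synchronization cannot increase $F_b$, so

$$F_{t+1}\le F_t-\eta D_t/2.\tag{4}$$

The sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$. So after the perturbation, the relative entropy of the law of $Z$ with respect to $\nu^{\otimes n}$ is at most $nd\log(3/\varepsilon)$. Each round reduces it by exactly $\mathbb E\log|\det\mathrm d\mathcal T|$, and it stays nonnegative. Lemma 3 gives

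$$\eta\sum_t\mathbb EF_t\le2\log(3/\varepsilon)+C\tau\zeta+\kappa\eta\sum_t\mathbb E\|\bar\delta_t-b_t\|.\tag{5}$$

Step $t$ moves $\bar\delta$ by at most $\kappa\eta\sqrt{D_t}$, and fewer than $E$ later steps lie in the same round. If $\kappa^2\eta E\le1$, the last term of (5) is therefore at most $\eta\sum_t\mathbb E\sqrt{D_t}$.

Put $w_t=1+\eta t$. Summation by parts in (4) yields

$$(1+\tau)F_{TE}+\frac\eta2\sum_tw_{t+1}D_t\le F_0+\eta\sum_tF_t .$$

Also, since $\sqrt{D}\le wD/2+1/(2w)$,

$$\eta\sum_t\sqrt{D_t}\le\frac\eta2\sum_tw_{t+1}D_t+\frac12\log(1+\tau).$$

Take expectations and combine these two inequalities with (5). The sums containing $D_t$ cancel. Finally use $F_0\le3/2$ and $R\le2F$. □

**Remarks.** With $\eta=c/E$, the first term is $\tilde O(1/T)$. An inverse polynomial perturbation costs only a logarithm. Part (i) also holds at a local minimum over network weights whenever the map from weights to $Z$ has surjective derivative there, because such a map is locally open.

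### C. Exact Alignment and Its Cost

We turn to the flow (1), with initial laws of finite relative entropy. Write $h_k=\delta_k-\bar\delta$ and $p_{\min}=\min_kp_k$. Define

$$D=\sum_kp_k\int|\nabla u_k|^2d\mu_k,\qquad S=\sum_kp_k\langle\Lambda h_k,h_k\rangle,\qquad H_\rho=\sum_kp_k\mathrm{KL}(\mu_k\|\rho).$$

**Lemma 4.** *Assume A1. Then $\dot R=-2D$ and $\dot H_\nu=-S$. If $\rho$ is a positive $C^1$ probability density with $|\nabla\log\rho|\le B$, then*

$$\dot H_\rho\le-S+\sqrt{\Gamma DH_\rho},\qquad \Gamma=8B^2/p_{\min}.$$

*Proof.* We use $\sum_kp_kh_k=0$ throughout. First, $\dot R=2\sum_kp_k\langle h_k,\dot\delta_k\rangle=-2D$. Next, Liouville's formula for the Jacobian of the flow gives

$$\frac d{dt}\mathrm{KL}(\mu_k\|\nu)=\int\Delta u_k\,d\mu_k=-\langle\Lambda h_k,h_k\rangle-\langle\Lambda\bar\delta,h_k\rangle .$$

The last term has no sign, but it cancels in the weighted sum over clients. Hence $\dot H_\nu=-S$.

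Let $g=\min_k\mu_k$, the pointwise minimum of the densities. Since $\sum_kp_ku_k=0$,

$$\dot H_\rho+S=\sum_kp_k\int\nabla\log\rho\cdot\nabla u_k\,(\mu_k-g)\,d\nu .$$

Where $\mu_k>0$,

$$\frac{(\mu_k-g)^2}{\mu_k}\le4(\sqrt{\mu_k}-\sqrt g)^2\le8\sum_j(\sqrt{\mu_j}-\sqrt\rho)^2 .$$

The integral of the right side is at most $8\sum_j\mathrm{KL}(\mu_j\|\rho)\le8H_\rho/p_{\min}$. Cauchy–Schwarz completes the proof. □

Since $S\ge(d-1)R$ and $R$ is non-increasing, every kernel in A1 already satisfies

$$R(t)\le\frac{H_\nu(0)}{(d-1)t}.$$

This rate still permits a displacement of constant size in every interval $[t,2t]$. It does not show that the features converge, or that they move little when the clients start close together. For these conclusions we need an improvement, which comes from a classical Remez inequality. We include its proof.

**Lemma 5.** *Let $q$ be a polynomial of degree at most $m\ge1$, and let $\Omega\subset\mathbb S$ be closed with $\nu(\Omega)\ge\theta>0$. Then $\max_{\mathbb S}|q|\le C^m\max_\Omega|q|$, where $C=C(d,\theta)$.*

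*Proof.* Use polar coordinates about a maximizer of $|q|$. Some half great circle starting there meets $\Omega$ in a set of length at least $\theta'=\theta'(d,\theta)>0$. This set contains $2m+1$ points at mutual distances at least $s_0=\theta'/(4m+2)$.

On the circle, parametrized by $s$, the function $e^{ims}q$ is a polynomial of degree at most $2m$ in $e^{is}$. Chords have length at least $2/\pi$ times the corresponding arcs. Lagrange interpolation at the chosen points gives

$$\max_{\mathbb S}|q|\le\max_\Omega|q|\sum_{j=0}^{2m}\frac{(\pi/s_0)^{2m}}{j!\,(2m-j)!}=\frac{(2\pi/s_0)^{2m}}{(2m)!}\max_\Omega|q|.$$

Stirling's formula finishes the proof. □

For the Gaussian kernel, the Funk–Hecke formula expresses $a_l$ as a constant depending on $d,\beta$ times the Bessel function $I_{l+d/2-1}(\beta)$. Its power series gives

$$a_l>0,\qquad a_{l+1}/a_l\to0,\qquad a_l=e^{-l\log l+O(l)}.\tag{6}$$

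Let $h_{\le L}$ and $h_{>L}$ be the parts of $h\in\ell^2$ of degree at most $L$ and greater than $L$. Rotation invariance gives $\sum_m|\nabla Y_{lm}|^2=\lambda_lN_l$, which grows polynomially in $l$. Hence

$$|\nabla\langle\Phi,h_{>L}\rangle|^2\le\sigma_L\|h\|^2,\qquad \sigma_L:=\sum_{l>L}a_l\lambda_lN_l=e^{-L\log L+O(L)}.\tag{7}$$

**Lemma 6.** *Let $K$ be Gaussian and $\mathrm{KL}(\mu\|\nu)\le M$. There is $L_0=L_0(d,\beta,M)\ge2$ such that, for all integers $L\ge L_0$ and all $u=\langle\Phi,h\rangle$,*

$$\|h\|^2\le\frac2{L^2}\langle\Lambda h,h\rangle+L^{2L}\int|\nabla u|^2d\mu .$$

*Proof.* The function $q=|\nabla\langle\Phi,h_{\le2L}\rangle|^2$ is a polynomial of degree at most $4L$ on $\mathbb S$. By Markov's inequality, $\Omega=\{q\le2\int q\,d\mu\}$ has $\mu(\Omega)\ge1/2$. Data processing gives

$$M\ge\mu(\Omega)\log\frac1{\nu(\Omega)}-\log2,$$

so $\nu(\Omega)\ge e^{-2M}/4$. Orthogonality, Lemma 5 and (7) now yield

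$$\Big(\min_{1\le l\le L}a_l\Big)\|h_{\le L}\|^2\le\int q\,d\nu\le C^L\int q\,d\mu\le2C^L\Big(\int|\nabla u|^2d\mu+\sigma_{2L}\|h\|^2\Big).$$

After division by the minimum, the coefficient of the integral is at most $e^{L\log L+O(L)}$. The coefficient of $\|h\|^2$ is at most $e^{-L\log L+O(L)}$. For large $L$, therefore,

$$\|h_{\le L}\|^2\le\tfrac12L^{2L}\int|\nabla u|^2d\mu+\tfrac12\|h\|^2 .$$

Add $\|h_{>L}\|^2\le L^{-2}\langle\Lambda h,h\rangle$ and rearrange. □

Lemma 6 needs no lower bound on the density of $\mu$. It needs only bounded entropy, which Lemma 4 supplies for all time. This gives our main result.

**Theorem 2.** *Let $K$ be Gaussian. Let $\rho$ be any positive $C^1$ probability density with $|\nabla\log\rho|\le B$, and suppose*

$$I:=\sum_kp_k\mathrm{KL}(\mu_k(0)\|\rho)\le M<\infty .$$

*There is $C=C(d,\beta,p_{\min},B,M)$ such that the flow (1) has the following properties.*

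*(i) The trajectories have finite length:*

$$\sum_kp_k\,\mathbb E\Big(\int_0^\infty|\dot Z_k|\,dt\Big)^2\le CI .$$

*(ii) Each $Z_k(t)$ converges almost surely, and all $N$ limits have the same law $\mu_\infty$. Moreover,*

$$\mathrm{KL}(\mu_\infty\|\nu)\le H_\nu(0),\qquad \mathrm{KL}(\mu_\infty\|\rho)\le CI .$$

*(iii) For $t\ge16$,*

$$R(t)\le CI\,\frac{(\log\log t)^2}{t\log^2t}.$$

*Proof.* The density $\rho$ equals one somewhere, so $\log\rho\le\pi B$ and $H_\nu(0)\le M+\pi B$. By Lemma 4, $\mathrm{KL}(\mu_k(t)\|\nu)\le(M+\pi B)/p_{\min}$ for all $k$ and $t$. Apply Lemma 6 to each client and sum. With one $L_0$ valid for all time,

$$R\le2L^{-2}S+L^{2L}D\qquad(L\ge L_0).\tag{8}$$

Put $t_0=L_0^{2L_0+2}$. Let $L(t)$ be the largest integer $L$ with $L^{2L+2}\le t+t_0$, and define

$$w(t)=t_0+\frac12\int_0^tL(s)^2ds\ \ge\ t+t_0 .$$

Since $L(t)\sim\log t/(2\log\log t)$, we have $w(t)\asymp t(\log t/\log\log t)^2$ for large $t$. In particular,

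$$W:=\int_0^\infty\frac{dt}{w(t)}<\infty .$$

Multiplying (8) by $L(t)^2/2$ gives $\dot wR\le S+wD/2$. By Lemma 4, for almost every $t$,

$$\frac d{dt}(H_\rho+wR)\le\sqrt{\Gamma DH_\rho}-\frac32wD\le\frac{\Gamma}{2w}H_\rho-wD .$$

By (3) and Pinsker's inequality, $R(0)\le\sum_kp_k\|\mu_k(0)-\rho\|_{L^1}^2\le2I$. Grönwall's inequality therefore gives, for all $t$,

$$H_\rho(t)+w(t)R(t)+\int_0^twD\,ds\le e^{\Gamma W/2}(1+2t_0)\,I.\tag{9}$$

This proves (iii). By Cauchy–Schwarz, the left side of (i) is at most $W\int_0^\infty wD\,dt$, so (9) also proves (i).

Finite length gives almost sure convergence of each $Z_k$, and hence weak convergence of its law. Since $R\to0$ and every $a_l$ is positive, the limiting laws agree on all spherical harmonics. They are therefore equal. The entropy bounds follow from Lemma 4, (9), and weak lower semicontinuity of relative entropy. □

**Remarks.** Taking $\rho=\nu$ covers all initial laws of finite entropy. If the pooled density $\sum_kp_k\mu_k(0)$ is positive and $C^1$, we may take it as $\rho$. Then $I$ is the mutual information between client identity and feature, and $I\le\log N$.

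We apply this to label skew. Fix the weights $p_k$, finitely many class distributions $Q_y$, and positive pooled proportions $\bar q_y$. Assume that $\rho=\sum_y\bar q_yQ_y$ has a positive $C^1$ density. Let $\mu_k(0)=\sum_yq_{ky}Q_y$, where $\sum_kp_kq_k=\bar q$. Measure the skew by

$$I_Y=\sum_kp_k\mathrm{KL}(q_k\|\bar q).$$

The *margin* of a sample under a classifier is the geodesic distance from its feature to the set of points assigned a label other than its true label.

**Corollary 1.** *For the Gaussian kernel, the following hold with $C$ independent of the proportions $q_k$.*

*(i) For every classifier and every $s>0$, the pooled error at any time $t\in[0,\infty]$ is at most*

$$\Pr(\text{initial margin}\le s)+CI_Y/s^2 .$$

*(ii) If the $Q_y$ are linearly independent, then*

$$\sum_kp_k\,\mathbb E\Big(\int_0^\infty|\dot Z_k|\,dt\Big)^2\le C\min_\mu\sum_kp_k\mathcal W_2^2(\mu_k(0),\mu),$$

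*where $\mathcal W_2$ is the Wasserstein distance. The minimum is the least mean squared displacement of any exact alignment.*

*Proof.* Data processing gives $I\le I_Y$. A sample with margin above $s$ stays correctly classified unless it travels more than $s$. So (i) follows from Theorem 2(i) and Markov's inequality.

For (ii), the mean embedding is injective on signed measures of total mass zero. Linear independence then gives

$$I_Y\le\sum_{k,y}p_k\frac{(q_{ky}-\bar q_y)^2}{\bar q_y}\le CR(0).$$

For every $\mu$, (3) gives

$$R(0)\le\sum_kp_k\Big\|\delta_k(0)-\int\Phi\,d\mu\Big\|^2\le\kappa^2\sum_kp_k\mathcal W_2^2(\mu_k(0),\mu).$$

Apply Theorem 2(i). □

### D. A Shared Network Layer

We now drop the unconstrained features model. Let $z=Wa\in\mathbb R^d$, where $W\in\mathbb R^{d\times m}$ is shared and $a$ is the unit-norm output of an arbitrary backbone. Each client has any distribution of activations and labels, empirical or not.

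Use the kernel $e^{-|z-z'|^2/2}$ on $\mathbb R^d$, and let

$$F(W)=\tfrac12R+\gamma\sum_kp_k\mathbb E_k\,\ell(Wa,y).$$

Here $\ell\ge0$ is $C^2$ in $z$ with $\|\nabla_z^2\ell\|\le1$, and the label set is finite. Define

$$\alpha=\sum_kp_k\|\mathbb E_k[aa^\top]\|,\qquad \zeta'=2\alpha+2\gamma+e^{-d/16}.$$

The number $\alpha$ is the average inverse effective rank of the activations. It equals $1/m$ if they are isotropic on each client.

**Theorem 3.** *Every $W$ with $\nabla^2F(W)\succeq0$ has $R\le\zeta'$. This includes every local minimum of the whole network.*

*With the backbone fixed, run $\dot W=-\nabla F$ from any matrix plus independent $\mathcal N(0,\varepsilon^2)$ entries. With $F_0=\mathbb EF(W_0)$,*

$$\frac1t\int_0^t\mathbb ER(W_s)\,ds\le\zeta'+\frac mt\log\Big(2+\frac{2tF_0}{md\varepsilon^2}\Big).$$

*Proof.* Let $\omega\sim\mathcal N(0,\mathrm{Id}_d)$ and $\chi_k=\mathbb E_ke^{i\omega^\top Wa}$. Put $r(\omega)=\sum_kp_k|\chi_k-\sum_jp_j\chi_j|^2$. Then $0\le r\le1$ and $R=\mathbb E_\omega r$.

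Since $|a|=1$, we have $\Delta_W\chi_k=-|\omega|^2\chi_k$. Applying Cauchy–Schwarz to the real and imaginary parts gives

$$\|\nabla_W\chi_k\|_F^2=|\omega|^2\,\big|\mathbb E_k[ae^{i\omega^\top Wa}]\big|^2\le|\omega|^2\|\mathbb E_k[aa^\top]\|.$$

Centering the gradients over $k$ only reduces their weighted second moment. Hence

$$\Delta F\le-\mathbb E_\omega[|\omega|^2r]+d\alpha+d\gamma .$$

The chi-square bound $\Pr(|\omega|^2<d/2)\le e^{-d/16}$ yields

$$-\Delta F\ge\tfrac d2(R-\zeta').\tag{10}$$

This proves the first claim.

By Liouville's formula, the differential entropy of $W_t$ exceeds that of $W_0$ by $-\int_0^t\mathbb E\Delta F\,ds$. Energy dissipation gives $\mathbb E\|W_t-W_0\|_F^2\le tF_0$. So the second moment of $W_t$ about $\mathbb EW_0$ is at most $2md\varepsilon^2+2tF_0$. Gaussians maximize entropy for a given second moment, so the entropy gain is at most

$$\frac{md}2\log\Big(2+\frac{2tF_0}{md\varepsilon^2}\Big).$$

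Combine this with (10). □

## VI. Sharpness

The first example shows that even the iterated logarithm in Theorem 2 is needed.

**Proposition 1.** *Take $d=2$, the Gaussian kernel and two clients of equal weight. There are $c>0$, times $t_l\to\infty$, and initial laws depending on $l$ with uniform pooled density and $I\le\log2$, such that*

$$R(t_l)\ge c\,\frac{(\log\log t_l)^2}{t_l\log^2t_l}.$$

*Proof.* Start from the densities $1\pm\cos l\theta$, for which $R(0)=a_l/2$. Rotation by $\pi/l$ exchanges the two clients. By uniqueness it does so at all times, so $\mu_1-\mu_2$ has no frequency below $l$.

By (6) and (7), $D\le\sigma_{l-1}R\le Cl^2a_lR$. Put $t_l=1/(l^2a_l)$. The identity $\dot R=-2D$ gives $R(t_l)\ge ca_l=c/(l^2t_l)$. Finally, (6) gives $l\sim\log t_l/\log\log t_l$. □

**Proposition 2.** *The order $N/n$ in Theorem 1(i) cannot be improved for $N\ge2$.*

*Proof.* Take $f(s)=s^3$, $\gamma=0$, $d\ge n$ and orthonormal features. The terms $f(z_i\cdot z_j)$ with $i\ne j$ vanish together with their first two derivatives, and the diagonal terms are constant. Thus $\nabla F=0$ and $\nabla^2F=0$, while

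$$R=\sum_k\frac{p_k}{n_k}-\frac1n=\frac{N-1}n .\qquad\square$$

## VII. Conclusion

Treating every client as both a source and a target gives distribution regularization a global convergence theory without convexity. With finite samples and delayed means, gradient descent reaches the sampling error at a dimension-free rate. In the population limit with the Gaussian kernel, it aligns the clients exactly, avoids collapse, and moves the features by an amount controlled by the initial heterogeneity.

The results have limits. Theorems 1 and 2 use freely trainable features. Theorem 2 concerns pure alignment in continuous time, and its constant may be very large in high dimension or when some client has small weight. None of the theorems claims global optimality of the supervised loss. Extending the trajectory bound to a shared encoder trained with local steps remains open.
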